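\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sig}{\Sigma}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\CK}{\mathcal{C}_K}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rall}{\mathcal{R}}
\newcommand{\Rd}{\mathcal{R}_{\mathrm{diag}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{center}
{\LARGE\bfseries The Price of Scale Invariance:}\\[6pt]
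{\Large\bfseries Minimax Rates for Learning the Metric in Metric-Aware PCA}\\[12pt]
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Suppose that $p$ Gaussian variables have condition number at most $K$ in some
unknown system of units. We determine how small a population condition number
can be guaranteed by a metric learned from $n<p$ observations. For
unrestricted metrics and $C\log p\le n\le cp$, the minimax value has order
$K\min(K,p/n)$. For diagonal metrics, that is, for methods of standardising
the variables, it can be much larger. If $C\log p\le n\le p^{1-\varepsilon}$
and $K$ is polynomially bounded, its order is $K\min(K,p)$, and dividing by
the sample standard deviations attains it. Thus \textbf{Invariant PCA (IPCA),
or correlation PCA, is minimax optimal among all standardisations}. If
$n/p\to\gamma$, the order is
\[
  K^2/\log^2K\quad\text{for every }\gamma<1,
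  \qquad\qquad K\quad\text{for every }\gamma>1 .
\]
The best units therefore become learnable exactly when observations outnumber
variables. Every upper bound is attained by a scale-equivariant rule, and the
lower bounds hold without any restriction on equivariance or computation.

\medskip
\noindent\textbf{Keywords:} Principal Component Analysis, scale invariance,
standardisation, diagonal preconditioning, minimax rate, phase transition.
\end{abstract}

\section{Introduction}

Most analyses of variables measured in different units begin by dividing each
variable by its standard deviation. Metric-Aware PCA (MAPCA), introduced by
\citet{leznik}, treats this as one choice of metric $M$ in the eigenproblem
$\Sig w=\lambda Mw$. That paper assesses a metric in two ways: by whether it
is equivariant under changes of units, and by how far it compresses the
condition number of the eigenproblem. It singles out the IPCA metric
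$M=\diag(\Sig)$, and \citet{leznik2} gives a uniqueness statement within a
class of linear rules.

Equivariance alone does not single out IPCA. The metrics $\Sig+t\diag(\Sig)$
and $\diag(\Sig^{-1})^{-1}$ are also equivariant, as is the set of diagonal
metrics that minimise the condition number. Two questions therefore remain.
Does scale invariance cost anything in spectral compression? And is there a
sense in which standard deviations are the right units?

When $\Sig$ is known, both answers are negative. If the best diagonal metric
gives condition number $K$, then $\diag(\Sig)$ gives at most $pK$
\citep{sluis} and at most $K^2$, and order $K^2$ does occur \citep{jlmst}. The
best diagonal metric can be computed instead \citep{qu,jlmsst,dogan}.
Scale-invariant whitening is likewise understood at the population level
\citep{kessy}. Guarantees for learned preconditioners, such as those of
\citet{hird}, use an estimate of $\Sig$ with small relative error, which needs
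at least $p$ observations. We know of no earlier lower bound that applies to
every method of learning units from a sample.

We show that with fewer observations than variables both answers change.
Table~\ref{tab:rates} lists the minimax rates. An analyst who knows the right
units obtains $K$ with no data at all. A scale-invariant analyst loses a factor
$\min(K,p/n)$, and loses almost a factor $K$ for every $n/p<1$ if restricted to
rescaling the variables.

\begin{table}[h]
\centering
\caption{Order of the minimax condition number when some diagonal metric
attains $K$. Throughout, $n\ge C\log p$. In the last two rows $p\to\infty$ with
$K$ fixed.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Metrics & Regime & Order & Result\\
\midrule
All & $n\le cp$ & $K\min(K,p/n)$ & Theorem~\ref{thm:all}\\
Diagonal & $n\le p^{1-\varepsilon}$, $K\le p^{1/\varepsilon}$
  & $K\min(K,p)$, attained by IPCA & Corollary~\ref{cor:ipca}\\
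Diagonal & $n/p\to\gamma\in(0,1)$ & $K^2/\log^2K$ & Corollary~\ref{cor:phase}\\
Diagonal & $n/p\to\gamma>1$ & $K$ & Corollary~\ref{cor:phase}\\
\bottomrule
\end{tabular}
\end{table}

Our hard instances combine one very large and one very small eigenvalue, as
does the example of \citet{jlmst}. The main new ingredient is a way of hiding
which variables take part in the nearly exact linear relation behind the small
eigenvalue, even when $n$ is close to $p$. The nearest statistical work
concerns the proportion of variance explained in a regression with $n<p$
\citep{verzelen,kv18}. From \citet{kv17,kv18} we take the idea of estimating a
polynomial in the covariance matrix in place of its inverse.

Sections~\ref{sec:background} and~\ref{sec:framework} set up the problem.
Section~\ref{sec:all} treats unrestricted metrics, Section~\ref{sec:ipca}
proves the optimality of IPCA, and Section~\ref{sec:phase} establishes the
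transition at $n=p$. Section~\ref{sec:conclusion} lists what remains open.

\section{Background and Notation}
\label{sec:background}

The rows of $X\in\R^{n\times p}$ are independent $N(0,\Sig)$ vectors, where
$\Sig\succ0$ and $p\ge2$. We use the following notation.
\begin{itemize}[leftmargin=2em,itemsep=1pt]
\item $S=X^\top X/n$ is the sample covariance, and $\wh D=\diag(S)$ is the
  sample IPCA metric.
\item $\lambda_{\max}(\Sig,M)$ and $\lambda_{\min}(\Sig,M)$ are the extreme
  eigenvalues of $\Sig w=\lambda Mw$, and $\kappa(\Sig,M)$ is their ratio.
\item $P_H$ is the orthogonal projector onto a subspace $H$. For an index set
  $J$, $I_J$ is the coordinate projector and $A_{JJ}$ is a principal submatrix.
\item $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the
  Frobenius norm, and $\mathcal W_2$ is the quadratic Wasserstein distance.
\item $c$ and $C$ are positive constants that may change from line to line.
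  They are absolute unless stated otherwise.
\end{itemize}

We use Gaussian concentration and the Poincar\'e, Hoeffding and Hanson--Wright
inequalities, together with three further standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=2pt]
\item Let $Z$ be an $a\times b$ standard Gaussian matrix, $A\succeq0$ and
  $t>0$. Each of the bounds
  \[
   \|ZA^{1/2}\|\le\sqrt{\tr A}+(\sqrt a+t)\|A\|^{1/2},\qquad
   \min_{\|v\|=1}\|Zv\|\ge\sqrt a-\sqrt b-t
  \]
  fails with probability at most $e^{-t^2/2}$ \citep{gordon,ds}.
\item (Fano.) For probability measures $\mathbb P,\mathbb Q$ and an event $E$,
  $\mathbb P(E)\le(\KL(\mathbb P\|\mathbb Q)+\log2)/\log(1/\mathbb Q(E))$.
\item (Marchenko--Pastur.) Let $G$ be $q\times r$ with independent $N(0,1/p)$
  entries, where $q/p\to\alpha$ and $r/p\to\gamma$. For every polynomial $h$,
  $r^{-1}\E\tr h(G^\top G)\to\int h\,d\mu_{\alpha,\gamma}$. If $\gamma<\alpha$,
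  the probability measure $\mu_{\alpha,\gamma}$ is supported on an interval of
  length $4\sqrt{\alpha\gamma}$ \citep{bs}. The monic orthogonal polynomials of
  $\mu_{\alpha,1}$ are
  \[
   \Pi_0=1,\qquad\Pi_1=x-\alpha,\qquad
   \Pi_{t+1}=(x-1-\alpha)\Pi_t-\alpha\Pi_{t-1},
  \]
  and $\int\Pi_t^2\,d\mu_{\alpha,1}=\alpha^t$ \citep{kms}. In particular,
  $\Pi_t(0)=(-\alpha)^t$.
\end{enumerate}

\section{The Minimax Framework}
\label{sec:framework}

\subsection{General Formulation}

\begin{definition}[Minimax condition number]
For $K\ge2$, let
\[
 \CK=\{\Sig:\ D_*\preceq\Sig\preceq KD_*\text{ for some diagonal }D_*\succ0\}.
\]
A \emph{rule} is a possibly randomised map from $X$ to a positive definite
matrix $\wh M$. It is \emph{scale-equivariant} if
$\wh M(X\Lambda)=\Lambda\wh M(X)\Lambda$ for all diagonal $\Lambda\succ0$. Let
$\Rall(n,p,K)$ be the infimum of the numbers $r$ for which some rule satisfies
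\[
 \Pr\nolimits_\Sig\{\kappa(\Sig,\wh M)\le r\}\ge9/10
 \qquad\text{for every }\Sig\in\CK .
\]
Define $\Rd(n,p,K)$ in the same way, using only rules with diagonal values.
\end{definition}

\begin{remark}[The price of invariance]
The class $\CK$ consists of all rescalings of matrices with
$I\preceq\Sig\preceq KI$. An equivariant rule has the same worst case on $\CK$
as on this smaller class, where the fixed metric $M=I$ attains $K$. Hence
$\Rall/K$ and $\Rd/K$ measure what is lost by ignoring the given units.
\end{remark}

To prove a lower bound $r$, it suffices to construct a random $\Sig$ such that,
for every rule, $\Pr\{\Sig\in\CK,\ \kappa(\Sig,\wh M)\ge r\}>1/10$. If a
construction uses fewer than $p$ variables, the others are independent standard
normals. We also note that
\begin{equation}\label{eq:trivial}
 \Rd(n,p,K)\ge K .
\end{equation}
Indeed, give two variables unit variance and correlation $(K-1)/(K+1)$. The
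vectors $e_1\pm e_2$ have equal length in every diagonal metric, while their
variances have ratio $K$.

\subsection{Two Equivariant Rules}

The second rule below is a form of shrinkage towards the diagonal
\citep{schafer}. The bound for the first is the argument of \citet{sluis} and
\citet{jlmst}.

\begin{proposition}[Baseline guarantees]\label{prop:base}
Let $C\log p\le n\le p$. With probability at least $1-Ce^{-cn}\ge9/10$,
\begin{equation}\label{eq:sample}
 \tfrac12\diag(\Sig)\preceq\wh D\preceq2\diag(\Sig),\qquad
 S\preceq\frac{9p}{n}\Sig,\qquad
 \Sig\preceq C\Bigl(S+\frac pn\wh D\Bigr).
\end{equation}
On this event, if $\Sig\in\CK$, then
\[
 \kappa(\Sig,\wh D)\le4K\min(K,p),\qquad
 \kappa\Bigl(\Sig,\,S+\frac pn\wh D\Bigr)\le CK\,\frac pn .
\]
\end{proposition}

\begin{proof}
Rescale so that $\diag(\Sig)=I$, and write $X=Z\Sig^{1/2}$. The first bound in
\eqref{eq:sample} is a union of $p$ chi-square tail bounds. The second follows
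from $\|Z\|\le3\sqrt p$.

For the third, write $v=v_1+v_2$, where $v_1$ is the projection of $v$ onto the
eigenvectors of $\Sig$ with eigenvalue above $4p/n$. There are at most $n/4$ of
these. By (F1), simultaneously for all $v$, we have
$\|Xv_1\|\ge\frac14\sqrt n\,\|\Sig^{1/2}v_1\|$ and $\|Xv_2\|\le5\sqrt p\,\|v\|$.
Hence $\|\Sig^{1/2}v\|\le4\|Xv\|/\sqrt n+22\sqrt{p/n}\,\|v\|$, as required.

If $\Sig\in\CK$, taking diagonals gives $D_*\preceq I\preceq KD_*$. Together
with $\tr\Sig=p$, this gives $K^{-1}I\preceq\Sig\preceq\min(K,p)I$, which proves
the bound for $\wh D$. It also gives $S+(p/n)\wh D\preceq(9+2K)(p/n)\Sig$, which
proves the other bound.
\end{proof}

\section{The Price of Scale Invariance}
\label{sec:all}

The better of these two rules is optimal among all metrics.

\begin{theorem}[Unrestricted metrics]\label{thm:all}
If $C\log p\le n\le cp$, then
\[
 cK\min(K,p/n)\le\Rall(n,p,K)\le CK\min(K,p/n).
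\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:base}. For the lower bound, let
$C_0,C_1$ be large constants and put $K_0=K/C_0$. Since $\Rall\ge1$, we may
assume $K_0\ge1$. Set
\[
 m=\lfloor\min(K_0,\,p/(2C_1n))\rfloor\ge1,\qquad
 s=\lfloor(p-1)/m\rfloor\ge C_1n,\qquad d=sm\ge0.9p .
\]

\emph{Construction.} Divide $\{1,\dots,d\}$ into $s$ blocks of size $m$, and let
$J$ contain one independent uniform index from each block. Draw
$u\sim N(0,I_J/s)$, and draw $z$ uniformly from $\{\pm d^{-1/2}\}^d$. One
observation consists of
\[
 Y=\xi+\sqrt m\,f z\in\R^d,\qquad g=u^\top Y+K_0^{-1/2}e\in\R,
\]
where $\xi,f,e$ are independent standard normals. The variance of $a^\top Y+tg$
is
\[
 \|a+tu\|^2+m\langle z,a+tu\rangle^2+t^2/K_0 .
\]
Since $m\|z_J\|^2=1$, the middle term is at most
$2m\|a_{J^c}\|^2+2\|a_J+tu\|^2$. If $\|u\|\le2$, which has probability at least
$3/4$, the variance therefore lies between $c$ and $CK_0$ times the diagonal
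form $\|a_{J^c}\|^2+(\|a_J\|^2+t^2)/K_0$. In that case $\Sig\in\CK$.

\emph{Loss of a rule.} Let $\mu$ be a median eigenvalue of $\wh M$. Intersect
$\R^d$ with the spectral subspaces of $\wh M$ for eigenvalues $\ge\mu$ and
$\le\mu$, and call the results $H$ and $H'$. Both have dimension at least $d/3$,
and $\wh M\succeq\mu P_H$, $\wh M^{-1}\succeq\mu^{-1}P_{H'}$. The factor $f$
gives $\lambda_{\max}(\Sig,\wh M)\ge(m/\mu)\|P_{H'}z\|^2$. The test vector
$(a,t)=(u,-1)$ gives $1/\lambda_{\min}(\Sig,\wh M)\ge K_0\mu\|P_Hu\|^2$. Thus
\begin{equation}\label{eq:product}
 \kappa(\Sig,\wh M)\ge K_0m\,\|P_{H'}z\|^2\,\|P_Hu\|^2 .
\end{equation}

\emph{Information.} Let $X_J$ be the $n\times s$ data submatrix with columns in
$J$. Given $z$, $J$ and all values of $Y$, the $n$ values of $g$ have law
$N(0,V)$, where $V=X_JX_J^\top/s+I/K_0$. We have $\E\tr V\le3n$. Since
$\Sig_{JJ}\succeq I$, the mean of the inverse Wishart law gives
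$\E\tr V^{-1}\le ns/(s-n-1)\le2n$. Hence
\[
 \E\KL(N(0,V)\,\|\,N(0,I))\le\tfrac12\E(\tr V+\tr V^{-1}-2n)\le2n .
\]
So the law of $(z,J,X)$ has divergence at most $2n$ from the law in which $g$ is
replaced by independent noise. Under that law $J$ is independent of $H$, and
Hoeffding's inequality bounds the probability of
$\sum_{j\in J}(P_H)_{jj}<s/6$ by $e^{-s/18}$.

If $Y$ is also replaced by standard noise, the divergence is at most $2n+nm/2$.
Then $z$ is independent of $H'$, and the Hanson--Wright inequality bounds the
probability of $\|P_{H'}z\|^2<1/6$ by $2e^{-cd}$. By (F2), each of these two
events has true probability at most $1/10$ when $C_1$ is large.

Finally, let $\mathcal N=\ker X_J\subset\R^J$. Given $z$, $J$, $X$, $\wh M$ and
$u-P_{\mathcal N}u$, the vector $P_{\mathcal N}u$ has law
$N(0,P_{\mathcal N}/s)$. Hence $P_Hu$ is conditionally Gaussian. Its covariance
has norm at most $1/s$ and, outside the first event, trace at least
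$(s/6-n)/s\ge1/7$. The conditional variance of $\|P_Hu\|^2$ is at most $4/s$
times its conditional mean. By Chebyshev's inequality, $\|P_Hu\|^2\ge1/14$
except with probability $112/s\le1/10$. Altogether, with probability at least
$0.45$, we have $\Sig\in\CK$ and the right side of \eqref{eq:product} is at
least $K_0m/84$.
\end{proof}

\section{Optimality of IPCA}
\label{sec:ipca}

In Theorem~\ref{thm:all} the strong factor had to be hidden, because an
unrestricted metric can absorb a visible factor. A diagonal metric cannot. It
must shrink most of the variables that load on the factor, while sparing the few
that take part in a nearly exact linear relation. It is therefore enough to hide
which variables these are.

\subsection{Hidden Relations}

We identify $\R^d$ with the first $d$ coordinates of $\R^N$.

\begin{definition}[Hidden relation]\label{def:hidden}
Let $d\le N$, $q+d+1\le p$ and $k\ge1$. A \emph{hidden relation of length $k$
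and leakage $\delta$} consists of a random matrix $G\in\R^{q\times N}$ and, for
each unit vector $u\in\R^d$, vectors $w_u\in\R^N$ and $b_u\in\R^q$ determined by
$(G,u)$, such that $u=w_u+G^\top b_u$ and the following hold.
\begin{enumerate}[label=(H\arabic*),leftmargin=3em,itemsep=2pt]
\item For each $u$, with probability at least $9/10$, we have $\|G\|\le3$,
  $\|w_u\|^2\le100$, $\|b_u\|^2\le100k$, and
  $\|P_{\ker G}\,a\|^2\ge\|a\|^2/(100k)$ for all $a\in\R^d$.
\item Let $\xi_1,\dots,\xi_n\sim N(0,I_N)$ be independent of each other and of
  $G$, and put $\Fc=(\xi_t,G\xi_t)_{t\le n}$. For all $u,u'$, the conditional
  laws satisfy
  \[
   \E\,\mathcal W_2^2\bigl(\mathrm{Law}(w_u\mid\Fc),\,
   \mathrm{Law}(w_{u'}\mid\Fc)\bigr)\le\delta .
  \]
\end{enumerate}
\end{definition}

In words, $u^\top\xi$ can be recovered from $G\xi$ and the one extra variable
$w_u^\top\xi$, but $n$ observations reveal almost nothing about which $u$ has
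this property.

\begin{proposition}[Reduction]\label{prop:reduce}
If there is a hidden relation of length $k$ and leakage $\delta\le d/(32NK^2)$,
then
\[
 \Rd(n,p,K)\ge c\,\frac Kk\min\Bigl(\frac Kk,\,d\Bigr).
\]
\end{proposition}

\begin{proof}
Put $K_0=K/C_0$ for a large constant $C_0$, and
$m=\lfloor\min(K_0/k,\,d/24)\rfloor$. If $m=0$, the claim follows from
\eqref{eq:trivial}. Otherwise let $s=\lfloor d/(2m)\rfloor$, so that $s\ge12$
and $s\ge d/(4K)$.

\emph{Construction.} Call the first $2sm$ coordinates \emph{roots}, and divide
them into $2s$ blocks of size $m$. Let $J$ contain one independent uniform root
from each block. Let $u$ be supported on $J$, with entry $(-1)^i/\sqrt{2s}$ in
block $i$. Then $\|u\|=1$, and $u$ is orthogonal to the all-ones vector
$\mathbf1$ on the roots. Independently draw $G$ and
$\zeta\sim N(0,I_N/(NK_0))$, and put $\wt w=w_u+\zeta$. One observation is
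\[
 \bigl(\xi_{\rm roots}+f\mathbf1/\sqrt{2s},\ \ G\xi,\ \ \wt w^\top\xi\bigr)
 +K_0^{-1/2}e,
\]
where $\xi,f,e$ are independent standard normals. The quadratic form of $\Sig$
at $(a,h,t)$ is
\[
 \Phi(a,h,t)=\|a+G^\top h+t\wt w\|^2+\frac{(\mathbf1^\top a)^2}{2s}
 +\frac{\|a\|^2+\|h\|^2+t^2}{K_0}.
\]

\emph{Membership of $\CK$.} Suppose that the bounds in (H1) hold and that
$\|\zeta\|^2\le10/K_0$. This has probability at least $0.8$. Since $w_u-u$ is
orthogonal to $\ker G$,
\[
 \frac{\|a_{J^c}\|^2}{100k}\le\frac{\|a+tu\|^2}{100k}
 \le\|a+G^\top h+tw_u\|^2\le C\,\Phi(a,h,t).
\]
Also $(\mathbf1^\top a)^2/(2s)\le2\|a_J\|^2+2m\|a_{J^c}\|^2$ and
$1\le m\le K_0/k$. Hence $\Phi$ lies between $c$ and $CK_0$ times the diagonal
form
\[
 \frac{\|a_{J^c}\|^2}{k}+\frac{\|a_J\|^2+\|h\|^2+t^2}{K_0},
\]
and so $\Sig\in\CK$.

\emph{Loss of a rule.} For a diagonal $\wh M$, let $H$ be the set of $sm$ roots
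with the largest entries $\wh M_{jj}$, and let $\mu$ be the smallest of these
entries. The factor $f$ gives
\[
 \lambda_{\max}(\Sig,\wh M)\ge\frac1{2s}\sum_{\text{roots }j}\wh M_{jj}^{-1}
 \ge\frac m{2\mu}.
\]
The test vector $(u,-b_u,-1)$ has
$\Phi=\|\zeta\|^2+(2+\|b_u\|^2)/K_0\le Ck/K_0$. Its squared $\wh M$-norm is at
least $\mu|J\cap H|/(2s)$. Therefore $\kappa(\Sig,\wh M)\ge cK_0m/k$ whenever
$|J\cap H|\ge s/2$.

\emph{Information.} Let $\mathbb P_u$ be the law of the data given $u$. The data
are a function of $\Fc$, $\wt w$ and independent noise, and the law of $\Fc$
does not depend on $u$. Joint convexity of the divergence gives
\[
 \KL\bigl(\nu*N(0,\sigma^2I)\,\|\,\nu'*N(0,\sigma^2I)\bigr)
 \le\mathcal W_2^2(\nu,\nu')/(2\sigma^2).
\]
So, for any fixed $u_0$, (H2) implies
$\KL(\mathbb P_u\|\mathbb P_{u_0})\le NK_0\delta/2\le s/16$. If the data were
drawn from $\mathbb P_{u_0}$ independently of $J$, then given $H$ the count
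$|J\cap H|$ would be a sum of $2s$ independent indicators with total mean $s$.
It would fall below $s/2$ with probability at most $e^{-s/4}$. By (F2), the true
probability is at most $1/4+4(\log2)/s<1/2$. All the required events thus hold
together with probability at least $0.3$.
\end{proof}

Both of our constructions of hidden relations use the following estimate.

\begin{lemma}[Random projections]\label{lem:proj}
Let $P$ be a random orthogonal projector on $\R^r$ whose law is invariant under
orthogonal conjugation. For unit vectors $v,v'$,
\[
 \E\bigl(\|Pv\|-\|Pv'\|\bigr)^2\le\|v-v'\|^2/(r-1).
\]
\end{lemma}

\begin{proof}
Put $a=v+v'$ and $b=v-v'$, so that $a\perp b$. We have
$\|Pv\|^2-\|Pv'\|^2=\langle Pa,b\rangle$ and $\|Pv\|+\|Pv'\|\ge\|Pa\|$. Hence
$|\,\|Pv\|-\|Pv'\|\,|\le|\langle e,b\rangle|$, where $e=Pa/\|Pa\|$, or $e=0$ if
$Pa=0$. The law of $e$ is invariant under the orthogonal maps that fix $a$, so
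$\E\langle e,b\rangle^2\le\|b\|^2/(r-1)$.
\end{proof}

\subsection{A Chain of Random Rotations}

\begin{theorem}[Finite-sample lower bound]\label{thm:chain}
If an integer $k\ge1$ satisfies $(Ckn/p)^k\le K^{-2}$, then
\[
 \Rd(n,p,K)\ge\frac{c}{k^2}\,K\min(K,p).
\]
\end{theorem}

\begin{proof}
Let $d=\lfloor(p-1)/(k+1)\rfloor$, $N=(k+1)d$ and $q=kd$. The hypothesis gives
$d\ge p/(4k)>n$. Write $\xi=(\xi^0,\dots,\xi^k)$ in blocks of size $d$. For
independent Haar orthogonal matrices $U_1,\dots,U_k$, define
\[
 G\xi=(\xi^{i-1}-U_i^\top\xi^i)_{i=1}^k .
\]
Put $v_0=u$ and $v_i=U_iv_{i-1}$, and set $b_u=(v_0,\dots,v_{k-1})$ and
$w_u=(0,\dots,0,v_k)$. The sum $b_u^\top G\xi$ telescopes to
$u^\top\xi^0-v_k^\top\xi^k$, so $u=w_u+G^\top b_u$.

We have $\|G\|\le2$, $\|w_u\|=1$ and $\|b_u\|^2=k$. For $a\in\R^d$, the vector
$(a,U_1a,U_2U_1a,\dots)$ lies in $\ker G$, so
$\|P_{\ker G}\,a\|^2\ge\|a\|^2/(k+1)$. This proves (H1).

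Let $P_i$ project onto the span of $U_i^\top\xi^i_1,\dots,U_i^\top\xi^i_n$.
These are independent, uniformly distributed projectors of rank $n$. Given
$\Fc$, the matrices $U_i$ are independent, and each is uniform subject to the
known value of $U_iP_i$. The conditional law of the chain is therefore generated
by
\[
 v_i=U_iP_iv_{i-1}+\|(I-P_i)v_{i-1}\|\,\theta_i ,
\]
where $\theta_i$ is a fresh uniform unit vector orthogonal to
$\xi^i_1,\dots,\xi^i_n$. Run this recursion from $u$ and from $u'$ with the same
$\theta_i$. The pair $(v_{i-1},v'_{i-1})$ is independent of $P_i$, and the two
terms in the recursion are orthogonal. By Lemma~\ref{lem:proj},
\[
 \E\|v_i-v_i'\|^2\le\Bigl(\frac nd+\frac1{d-1}\Bigr)\E\|v_{i-1}-v'_{i-1}\|^2
 \le\frac{3n}d\,\E\|v_{i-1}-v'_{i-1}\|^2 .
\]
Thus (H2) holds with $\delta=4(12kn/p)^k$. For large $C$ this is at most
$1/(32(k+1)K^2)$, and Proposition~\ref{prop:reduce} applies.
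\end{proof}

\begin{corollary}[IPCA is minimax]\label{cor:ipca}
Let $0<\varepsilon<1$, $C\log p\le n\le p^{1-\varepsilon}$ and
$K\le p^{1/\varepsilon}$. Then
\[
 c_\varepsilon K\min(K,p)\le\Rd(n,p,K)\le4K\min(K,p),
\]
and the sample IPCA metric attains the upper bound.
\end{corollary}

\begin{proof}
Take $k=\lceil4/\varepsilon^2\rceil$. For $p$ large in terms of $\varepsilon$,
we have $Ckn/p\le p^{-\varepsilon/2}$, so Theorem~\ref{thm:chain} applies. For
smaller $p$, use \eqref{eq:trivial}. The upper bound is
Proposition~\ref{prop:base}.
\end{proof}

\section{The Transition at \texorpdfstring{$n=p$}{n = p}}
\label{sec:phase}

In this section $K$ is fixed, $p\to\infty$ and $n/p\to\gamma$.

\subsection{The Lower Bound}

Each link of the chain in Theorem~\ref{thm:chain} uses more than $n$ variables,
so that construction cannot reach $n$ close to $p$. We now let all the links
share one Gaussian matrix. The role of the chain is played by an orthogonal
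polynomial, whose known description by non-backtracking paths \citep{feldheim}
motivates Step~2 below.

\begin{theorem}[Proportional lower bound]\label{thm:lower}
Let $0<\gamma<1$ and $k=\lceil20\log K/\log(1/\gamma)\rceil$. Then
\[
 \liminf\Rd(n,p,K)\ge cK^2/k^2 ,
\]
where $c$ is an absolute constant.
\end{theorem}

\begin{proof}
We may assume $k\le K$. Put $\alpha=1-1/(2k)$. Then $\alpha^k\ge1/2>\gamma^k$,
so $\alpha>\gamma$. Take $N=p$, $q=\lfloor\alpha p\rfloor$ and
$d=\lfloor p/(64k)\rfloor$. Let $G$ be $q\times p$ with independent $N(0,1/p)$
entries. With $\Pi_t$ as in (F3), define
\[
 f_t=\frac{\Pi_t}{(-\alpha)^t},\qquad h=\frac{1-f_k}{x},\qquad
 F=f_k(G^\top G),\qquad w_u=Fu,\qquad b_u=G\,h(G^\top G)\,u .
\]
Since $f_t(0)=1$, $h$ is a polynomial, and $u=w_u+G^\top b_u$. By (F1), every
moment of $\|G\|$ is bounded, and every moment of $(\|G\|-3)_+$ tends to zero.
All limits below are uniform in $u$ and $u'$.

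\emph{Step 1: condition (H1).} Write $\mu=\mu_{\alpha,1}$. By rotation
invariance and (F3), $\E\|w_u\|^2\to\alpha^{-k}\le2$ and
$\E\|b_u\|^2\to\int xh^2\,d\mu$. Now $h=\sum_{t<k}r_t$, where
$r_t=(f_t-f_{t+1})/x$. The polynomial $r_t$ has degree $t$, and its leading
coefficient is $1/\alpha$ times that of $f_t$. Hence
$\int xr_tr_s\,d\mu=\int(f_t-f_{t+1})r_s\,d\mu$ equals $0$ for $s<t$ and
$\alpha^{-t-1}$ for $s=t$. It follows that $\int xh^2\,d\mu\le2k$. By Markov's
inequality, the bounds on $w_u$ and $b_u$ in (H1) fail with total probability at
most $0.04+o(1)$.

The kernel of $G$ is a uniform subspace of dimension $p-q\ge p/(2k)\ge32d$. By
rotation, we may instead take it to be a coordinate subspace, and replace $\R^d$
by the range of a $p\times d$ standard Gaussian matrix. Then (F1) gives, with
probability tending to one,
\[
 \min_{0\ne a\in\R^d}\frac{\|P_{\ker G}\,a\|^2}{\|a\|^2}
 \ge\Bigl(\frac{\sqrt{p-q}-2\sqrt d}{\sqrt p+2\sqrt d}\Bigr)^2\ge\frac1{100k}.
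\]

\emph{Step 2: the conditional mean is small.} Let $P$ project onto the span of
$\xi_1,\dots,\xi_n$. Given $\Fc$, we have $G=G_1+G'(I-P)$, where $G_1=GP$ is
known and $G'$ is a copy of $G$ independent of $\Fc$. Put $\bar F=\E[F\mid\Fc]$.
We claim that
\begin{equation}\label{eq:mean}
 \E\|\bar Fu\|^2=p^{-1}\E\|\bar F\|_F^2\le8\gamma^k+o(1).
\end{equation}
The equality follows from rotation invariance. For the same reason, we may prove
the inequality with $P$ equal to the projector onto the first $n$ coordinates.

Expand the entries of $\Pi_k(G^\top G)$ in Hermite polynomials of the entries of
$G$, and let $T$ be the component of top degree $2k$. It is obtained from
$(G^\top G)^k$ by replacing each monomial with the corresponding product of
monic Hermite polynomials.

Consider paths $j_0,i_1,j_1,\dots,i_k,j_k$ with distinct column indices $j_l$
and distinct row indices $i_l$. There are $(1+o(1))p^{k+1}q^k$ of them. Each
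contributes to $T_{j_0j_k}$ its own multilinear monomial, with coefficient $1$
and variance $p^{-2k}$. Hence $p^{-1}\E\|T\|_F^2\ge\alpha^k-o(1)$. On the other
hand, $p^{-1}\E\|\Pi_k(G^\top G)\|_F^2\to\alpha^k$ by (F3). By orthogonality,
\[
 p^{-1}\E\|\Pi_k(G^\top G)-T\|_F^2\to0 .
\]

Let $\Gamma$ consist of the first $n$ columns of $G$. Conditional expectation
given $\Gamma$ removes exactly the Hermite products that involve another column.
So $\E[T\mid\Gamma]$ is the top-degree component of $(\Gamma^\top\Gamma)^k$,
padded with zeros. This is also the top-degree component of
$Q(\Gamma^\top\Gamma)$ for \emph{any} monic $Q$ of degree $k$. Choose the monic
Chebyshev polynomial of the interval supporting $\mu_{\alpha,\gamma}$, which is
bounded there by $2(\alpha\gamma)^{k/2}$. Then
\[
 \E\bigl\|\E[T\mid\Gamma]\bigr\|_F^2\le\E\tr Q(\Gamma^\top\Gamma)^2
 \le n\bigl(4(\alpha\gamma)^k+o(1)\bigr).
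\]
Dividing by $p\alpha^{2k}$ and using $\alpha^{-k}\le2$ proves \eqref{eq:mean}.

\emph{Step 3: condition (H2).} Fix $0<\eta<1$. Form $\wt G_1$ from $G_1$ by
replacing each of its $n$ nonzero singular values $\sigma$ with
$\eta\lceil\min(\sigma,3)/\eta\rceil$. Put $\wt G=\wt G_1+G'(I-P)$ and
$\wt F=f_k(\wt G^\top\wt G)$. Since $\|G-\wt G\|\le\eta+(\|G\|-3)_+$,
\begin{equation}\label{eq:round}
 \E\|F-\wt F\|^2\le C_k\eta^2+o(1).
\end{equation}
For $0\le j\le\lceil3/\eta\rceil$, let $P_j$ project onto the right singular
space of $\wt G_1$ with singular value $j\eta$. Thus $P_0=I-P$, and each $P_j$
has a conjugation-invariant law.

Let $O$ act on the range of each $P_j$ as a reflection that carries $P_ju$ to
the direction of $P_ju'$. If either vector is zero, or the directions already
agree, let it act as the identity there. Then $O$ is determined by $\Fc$, and
$O-I$ has rank at most $3/\eta+2$. By Lemma~\ref{lem:proj},
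\[
 \E\|Ou-u'\|^2=\sum_j\E\bigl(\|P_ju\|-\|P_ju'\|\bigr)^2\to0 .
\]
Because $O$ preserves every right singular space of $\wt G_1$, there is an
orthogonal $O'$, also determined by $\Fc$, with $O'\wt G_1O^\top=\wt G_1$. Also
$O$ commutes with $P$. Given $\Fc$, the matrices $O'\wt GO^\top$ and $\wt G$
therefore have the same law. Consequently $\wt Fu'$ has the same conditional law
as $O\wt FO^\top u'$. Now
\[
 O\wt FO^\top u'-Fu
 =O\wt F(O^\top u'-u)+O(\wt F-F)u+(O-I)(F-\bar F)u+(O-I)\bar Fu .
\]

We bound the four terms in mean square. The first tends to zero by
Cauchy--Schwarz, since $\|O^\top u'-u\|\le2$ tends to zero in probability. The
second is controlled by \eqref{eq:round}. For the third, let $x$ be a unit
vector determined by $\Fc$. The gradient of $x^\top Fu$ with respect to $G'$ has
Frobenius norm at most $C_k(1+\|G\|)^{2k}$. The Poincar\'e inequality gives
$\E(x^\top(F-\bar F)u)^2\le C_k/p$. As $O-I$ has bounded rank, the third term
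tends to zero. The fourth is at most $32\gamma^k+o(1)$ by \eqref{eq:mean}.

Use \eqref{eq:round} once more to replace $\wt Fu'$ by $Fu'$. Letting
$p\to\infty$ and then $\eta\to0$ shows that (H2) holds with $\delta=33\gamma^k$
for all large $p$. Since $\gamma^k\le K^{-20}$, $K\ge2$ and $k\le K$, we have
$\delta\le d/(32pK^2)$ for large $p$. Proposition~\ref{prop:reduce} completes
the proof.
\end{proof}

\subsection{A Matching Rule}

The factor $\log^2K$ in Theorem~\ref{thm:lower} can in fact be gained. The
reason is that polynomials of degree $c\log K$ in the covariance can be
estimated along sparse directions. In this subsection, constants may depend on
$\gamma\in(0,1)$. We write $|Q|$ for the sum of the absolute values of the
coefficients of a polynomial $Q$.

\begin{lemma}[Polynomial estimation]\label{lem:poly}
Fix a polynomial $Q$ of degree at most $k$, where $k\ge1$, and a number $h>0$.
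From $n$ observations of $N(0,B)$ one can compute a symmetric matrix $\wh Q$ with
the following property. Uniformly over $0\preceq B\preceq I$ and over fixed sets
$\mathcal N$ of at most $e^{hp}$ vectors in the unit ball,
\[
 \max_{y\in\mathcal N}\bigl|y^\top(\wh Q-Q(B))y\bigr|
 \le|Q|\,C^k\sqrt h+o_P(1).
\]
\end{lemma}

\begin{proof}
Write the sample covariance as $\wh B=B^{1/2}Z^\top ZB^{1/2}/n$. By (F1), for a
constant $R\ge1$, the event $\|Z\|^2\le Rn$ fails with exponentially small
probability, and $\|Z\|^2/n$ has bounded moments. For $1\le l\le k$, put
$\tau_l=\tr\wh B^l/n\le\|\wh B\|^l$ and $m_l=\E\tau_l$, and put $m_0=1$. Then
$m_l\le(2R)^l$ for large $p$, and $\operatorname{Var}\tau_l\to0$ by the
Poincar\'e inequality.

Gaussian integration by parts in each observation gives the exact identity
\begin{equation}\label{eq:stein}
 \E\wh B^{j+1}
 =B\;\E\Bigl[\bigl(1+\tfrac jn\bigr)\wh B^j+\sum_{i<j}\tau_{j-i}\wh B^i\Bigr].
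\end{equation}
Define a linear map on polynomials of degree at most $k$ by
$\mathcal Hx^j=\sum_{i\le j}m_{j-i}x^i$. In the norm
$\|\sum c_ix^i\|_*=\sum|c_i|(6R)^i$, we have
$\|\mathcal H-\mathrm{id}\|_*\le1/2$. So the map
$\mathcal L\pi=x\,\mathcal H^{-1}\pi$ has norm at most $12R$. For $\pi$ of degree
below $k$ with bounded coefficients, \eqref{eq:stein} says that
$\E(\mathcal L\pi)(\wh B)=B\,\E\pi(\wh B)+o(1)$ in operator norm. Hence
$\pi=Q(\mathcal L)1$ satisfies
\[
 \E\pi(\wh B)=Q(B)+o(1),\qquad\|\pi\|_*\le|Q|(12R)^k .
\]

On the convex set $\{\|Z\|^2\le Rn\}$, the function $Z\mapsto y^\top\pi(\wh B)y$
has Lipschitz constant at most $|Q|C^k/\sqrt p$ in the Frobenius norm. Extend it
to all $Z$ by composing with the nearest-point projection onto that set. This
changes its mean by $o(1)$, uniformly in $y$. Gaussian concentration and a union
bound over $\mathcal N$ now prove the claim for $\pi(\wh B)$.

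Finally, the coefficients of $\pi$ are fixed polynomials in $m_1,\dots,m_k$.
Substituting $\tau_l$ for $m_l$ gives an estimator $\wh Q$ with
$\|\wh Q-\pi(\wh B)\|=o_P(1)$.
\end{proof}

\begin{theorem}[Proportional upper bound]\label{thm:upper}
For $0<\gamma<1$, there is a scale-equivariant diagonal rule such that
$\kappa(\Sig,\wh M)\le C_\gamma K^2/\log^2K$ with probability tending to one,
uniformly over $\Sig\in\CK$.
\end{theorem}

\begin{proof}
For bounded $K$, use IPCA. So let $K$ be large, and put
$k=\lfloor c_0\log K\rfloor$ and $\rho=K^{-1/2}$, where $c_0>0$ is small.

Split the sample in half, and standardise all the data by the standard
deviations of the first half. We construct the metric in these units and then
transform it back, which makes the rule equivariant. Let $S$ be the covariance
of the first half. Condition on that half, and assume \eqref{eq:sample}. With
$W_*=D_*^{-1}$ and a known constant $C_1\ge1$, we then have
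\begin{equation}\label{eq:setup}
 \tfrac12I\preceq W_*\preceq2KI,\qquad\Sig^{-1}\preceq W_*,\qquad
 S\preceq C_1\Sig\preceq C_1KW_*^{-1},\qquad\Sig\preceq M_0:=C_1(S+I).
\end{equation}

\emph{Step 1: a substitute for $\Sig^{-1}$.} By \eqref{eq:setup}, the spectrum of
$B=M_0^{-1/2}\Sig M_0^{-1/2}$ lies in $[a,1]$, where $a=1/(C_1(C_1+2K))$. With
$T_k$ the Chebyshev polynomial, set
\[
 \phi(x)=T_k\Bigl(\frac{1+a-2x}{1-a}\Bigr)\Big/T_k\Bigl(\frac{1+a}{1-a}\Bigr),
 \qquad Q(x)=\frac{1-\phi(x)}x .
\]
Then $Q$ is a polynomial with $|Q|\le C^k$. On $[a,1]$ we have
$|\phi|\le1/(1+2k^2a)$, because $T_k(1+y)\ge1+k^2y$ for $y\ge0$. Since
$2k^2a\le1$, the matrix $A=M_0^{-1/2}Q(B)M_0^{-1/2}$ satisfies
\begin{equation}\label{eq:A}
 k^2a\,\Sig^{-1}\preceq A\preceq2\Sig^{-1}.
\end{equation}

Apply Lemma~\ref{lem:poly} to the second half of the sample, multiplied by
$M_0^{-1/2}$, and put $\wh A=M_0^{-1/2}\wh QM_0^{-1/2}$. For $\mathcal N$, take
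the images under $M_0^{-1/2}$ of $\frac14$-nets of the unit spheres of all
coordinate subspaces of dimension $\lfloor\rho p\rfloor$. We may take
$h=\rho\log(9e/\rho)$. If $c_0$ is small and $K$ is large, then
$|Q|C^k\sqrt h\le1/4$. So, with probability tending to one,
\begin{equation}\label{eq:sparse}
 \|(\wh A-A)_{JJ}\|\le1\qquad\text{for all }|J|\le\rho p .
\end{equation}

\emph{Step 2: weights that work on small sets.} Choose a diagonal $W$ such that
\[
 \tfrac12I\preceq W\preceq2KI,\qquad S\preceq C_1KW^{-1},\qquad
 \wh A_{JJ}\preceq4W_{JJ}\ \text{ for all }|J|\le\rho p .
\]
By \eqref{eq:setup}--\eqref{eq:sparse}, $W_*$ satisfies these conditions, so a
choice exists. (Outside our events, use $W=I$ if there is none.) The same
inequalities show that any choice satisfies
\begin{equation}\label{eq:W}
 \Sig\preceq CKW^{-1},\qquad
 (\Sig^{-1})_{JJ}\preceq\frac{CK}{k^2}W_{JJ}\ \text{ for all }|J|\le\rho p .
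\end{equation}

\emph{Step 3: only a small set matters.} For $i\ge0$, let $L_i$ be a largest
index set with $\|S_{L_iL_i}\|\le iC_1k^2$. The sizes $|L_i|$ are nondecreasing
and at most $p$. Hence $|L_{i+1}|-|L_i|\le\rho p$ for some $i\le1/\rho$. Fix such
an $i$ and put $L=L_i$.

Let $J_*=\{j:(W_*)_{jj}>K/k^2\}$. By \eqref{eq:setup},
$\|S_{J_*J_*}\|\le C_1k^2$. The norm of a positive semi-definite block matrix is
at most the sum of the norms of its diagonal blocks. So $L\cup J_*$ is a
candidate for $L_{i+1}$, and therefore $|J_*\setminus L|\le\rho p$.

\emph{Step 4: the metric.} Put $\wh W=W+k^2I_L$ and $\wh M=\wh W^{-1}$. By
\eqref{eq:W} and $\Sig\preceq M_0$,
\[
 \lambda_{\max}(\Sig,\wh M)=\|\Sig^{1/2}\wh W\Sig^{1/2}\|
 \le CK+k^2\|\Sig_{LL}\|\le CK+Ck^4\sqrt K\le CK .
\]
Partition the indices into $L$, $J_*\setminus L$ and the rest. On each part, the
diagonal block of $\Sig^{-1}$ is at most $CK/k^2$ times that of $\wh W$. On $L$
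this follows from $\Sig^{-1}\preceq2KI$. On $J_*\setminus L$ it follows from
\eqref{eq:W}. On the rest it follows from $\Sig^{-1}\preceq W_*$ and the
definition of $J_*$. A positive semi-definite matrix with three diagonal blocks
is at most three times its block-diagonal part. Hence
$\lambda_{\min}(\Sig,\wh M)\ge ck^2/K$, and $\kappa(\Sig,\wh M)\le CK^2/k^2$.
\end{proof}

\begin{corollary}[Phase transition]\label{cor:phase}
Let $n/p\to\gamma\in(0,\infty)$ with $\gamma\ne1$. For every $K\ge2$, both
$\liminf\Rd(n,p,K)$ and $\limsup\Rd(n,p,K)$ lie between $c_\gamma$ and $C_\gamma$
times
\[
 \begin{cases}K^2/\log^2K&\text{if }\gamma<1,\\ K&\text{if }\gamma>1.\end{cases}
\]
\end{corollary}

\begin{proof}
For $\gamma<1$, combine Theorems~\ref{thm:lower} and~\ref{thm:upper}. For
$\gamma>1$, (F1) gives $\kappa(\Sig,S)\le C_\gamma$ with probability tending to
one. After standardising, choose a diagonal $\wh M$ that minimises
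$\kappa(S,\wh M)$. Then
\[
 \kappa(\Sig,\wh M)\le\kappa(\Sig,S)\,\kappa(S,D_*)\le\kappa(\Sig,S)^2K .
\]
The lower bound is \eqref{eq:trivial}.
\end{proof}

\begin{remark}[Hierarchy of metrics]
At $n=p/2$, a diagonal metric with condition number at most $K$ exists by
assumption, and the non-diagonal metric $S+2\wh D$ attains $O(K)$. Yet every
learned diagonal metric has worst case at least $cK^2/\log^2K$. Off-diagonal
entries are needed to learn a good metric even though they are not needed to
express one.
\end{remark}

\begin{remark}[Connection to self-supervised learning]
\citet{leznik} relates the diagonal metric to variance normalisation in
self-supervised learning. Read $n$ as the batch size and $p$ as the embedding
dimension. For a fixed Gaussian embedding, Corollary~\ref{cor:ipca} says that no
coordinatewise normalisation computed from one small batch improves on batch
standardisation by more than a constant in the worst case. This is a statement
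about a single batch and not about training dynamics.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Scale invariance is free when the covariance is known, and it costs a factor of
order $\min(K,p/n)$ when the metric is learned from $n\le cp$ observations. Among
diagonal metrics, IPCA is minimax up to a constant for $n\le p^{1-\varepsilon}$
and polynomially bounded $K$. For each fixed ratio $n/p<1$, its guarantee can be
improved by a factor of order $\log^2K$ and no more. These results give IPCA a
distinguished position that equivariance alone does not.

Four questions remain open. First, the rule of Theorem~\ref{thm:upper} uses $K$
and searches over subsets, and we do not know whether its gain is available in
polynomial time. Second, our upper and lower bounds in
Corollary~\ref{cor:phase} match in $K$ but not in $\gamma$, and they do not
describe the window $n=(1+o(1))p$. Third, the upper bounds are proved only for
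Gaussian data. Finally, it would be useful to have corresponding rates for
block-diagonal metrics and for losses that involve the whole spectrum.

\begin{thebibliography}{99}\small

\bibitem[Bai and Silverstein(2010)]{bs}
Z.~Bai and J.~W. Silverstein.
\emph{Spectral Analysis of Large Dimensional Random Matrices}.
Springer, 2nd edition, 2010.

\bibitem[Davidson and Szarek(2001)]{ds}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.

\bibitem[Do\u{g}an et~al.(2025)]{dogan}
M.~L. Do\u{g}an, A.~Erg\"ur and E.~Tsigaridas.
Optimal preconditioning is a geodesically convex optimization problem.
arXiv:2512.06618, 2025.

\bibitem[Feldheim and Sodin(2010)]{feldheim}
O.~N. Feldheim and S.~Sodin.
A universality result for the smallest eigenvalues of certain sample covariance
matrices. \emph{Geom. Funct. Anal.}, 20, 2010.

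\bibitem[Gordon(1985)]{gordon}
Y.~Gordon. Some inequalities for Gaussian processes and applications.
\emph{Israel J. Math.}, 50, 1985.

\bibitem[Hird et~al.(2026)]{hird}
M.~Hird, F.~Maire and J.~Negrea.
A non-asymptotic analysis for learning and applying a preconditioner in MCMC.
arXiv:2602.10714, 2026.

\bibitem[Jambulapati et~al.(2020)]{jlmst}
A.~Jambulapati, J.~Li, C.~Musco, A.~Sidford and K.~Tian.
Fast and near-optimal diagonal preconditioning. arXiv:2008.01722, 2020.

\bibitem[Jambulapati et~al.(2023)]{jlmsst}
A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford and K.~Tian.
Structured semidefinite programming for recovering structured preconditioners.
arXiv:2310.18265, 2023.

\bibitem[Kessy et~al.(2018)]{kessy}
A.~Kessy, A.~Lewin and K.~Strimmer.
Optimal whitening and decorrelation. \emph{Amer. Statist.}, 72, 2018.

\bibitem[Kong and Valiant(2017)]{kv17}
W.~Kong and G.~Valiant. Spectrum estimation from samples.
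\emph{Ann. Statist.}, 45, 2017.

\bibitem[Kong and Valiant(2018)]{kv18}
W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime.
In \emph{NeurIPS}, 2018.

\bibitem[Kusalik et~al.(2007)]{kms}
T.~Kusalik, J.~A. Mingo and R.~Speicher.
Orthogonal polynomials and fluctuations of random matrices.
\emph{J. Reine Angew. Math.}, 604, 2007.

\bibitem[Leznik(2026a)]{leznik}
M.~Leznik. Metric-aware principal component analysis (MAPCA): a unified
framework for scale-invariant representation learning. arXiv:2604.14249, 2026.

\bibitem[Leznik(2026b)]{leznik2}
M.~Leznik. Metric-aware PCA as a linear instance of geometric deep learning.
arXiv:2605.27456, 2026.

\bibitem[Qu et~al.(2022)]{qu}
Z.~Qu, W.~Gao, O.~Hinder, Y.~Ye and Z.~Zhou.
Optimal diagonal preconditioning. arXiv:2209.00809, 2022.

\bibitem[Sch\"afer and Strimmer(2005)]{schafer}
J.~Sch\"afer and K.~Strimmer.
A shrinkage approach to large-scale covariance matrix estimation and
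implications for functional genomics.
\emph{Stat. Appl. Genet. Mol. Biol.}, 4, 2005.

\bibitem[van~der Sluis(1969)]{sluis}
A.~van~der Sluis. Condition numbers and equilibration of matrices.
\emph{Numer. Math.}, 14, 1969.

\bibitem[Verzelen and Gassiat(2018)]{verzelen}
N.~Verzelen and E.~Gassiat.
Adaptive estimation of high-dimensional signal-to-noise ratios.
\emph{Bernoulli}, 24, 2018.

\end{thebibliography}

\end{document}
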